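# A Sharp Quantitative No Free Lunch Theorem: What Adaptivity Gains over Fixed Paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

The No Free Lunch (NFL) Identification Theorem of Lockett and Miikkulainen says that all optimizers see the same distribution of fitness values exactly when all fixed search paths do. It is silent when the paths agree only approximately. This article proves a sharp quantitative version. If all infinite paths agree to within $\varepsilon$ in total variation, then all optimizers agree to within $2\varepsilon$, and the constant 2 is optimal. With $q$ fitness values, optimizers of $n$ steps, and paths of $m\ge n$ steps, the optimal constant is asymptotically $q^n/((q-1)(m-n/2))$ as $n-\log_q m\to\infty$, and its order is determined for all parameters. In continuous domains, where the run of an adaptive optimizer need not be measurable, every fitness measure is shown to have an extension under which these results cover all Borel optimizers.

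## 1 Introduction

The NFL theorems describe search problems on which no black-box optimizer outperforms another (Wolpert and Macready, 1997). Lockett and Miikkulainen (2017) characterized these problems in arbitrary search domains by *path independence*: every fixed sequence of distinct search points must yield the same distribution of fitness values. This reduces a statement about all adaptive methods to one about methods that do not adapt at all.

Exact path independence is destroyed by arbitrarily small perturbations. One would therefore like to know whether a problem that is nearly path independent is nearly NFL. The answer is not obvious, because an optimizer can collect small biases from many different paths.

The purpose of this article is to determine how large the collected bias can be. The upper bounds do not depend on the size of the search domain, and they are matched by examples. The case of zero bias is the identification theorem for runs indexed by positive integers.

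## 2 Overview of Results

This section states the results informally and places them among earlier work.

### 2.1 Measuring the Failure of NFL

Let $\varepsilon_m$ be the largest total variation distance between the fitness sequences of two fixed paths of length $m$. Let $\delta_n$ be the corresponding distance for two optimizers with $n\le m$ steps. Equivalently, $\delta_n$ is the largest difference in expected performance, over all performance criteria with values in $[0,1]$. The identification theorem says that $\delta_n=0$ if and only if $\varepsilon_n=0$.

The main result, Theorem 4.8, adds the following for infinite search domains.

- For paths of unlimited length, $\delta_n\le2\varepsilon_\infty$. No smaller constant works for all $n$.
- For $q$ fitness values and finite $m$, put $N=(q^n-1)/(q-1)$. The best constant in $\delta_n\le L\varepsilon_m$ has order $1+N/m$, and
$$L=(1+o(1))\,\frac{N}{m-n/2}\qquad\text{as } n-\log_q m\to\infty .$$
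For binary fitness and $m=n$, this gives $L\sim2^{n+1}/n$.
- For infinitely many fitness values and finite $m$, no such bound holds, even for $n=2$.

These statements first concern optimizers that can reach countably many points once their random seed is fixed. Theorem 4.12 removes that restriction.

### 2.2 Relation to Earlier Work

In finite spaces, exact NFL was characterized by Schumacher et al. (2001) for uniform distributions and by Igel and Toussaint (2004) in general. Rowe et al. (2009) gave a set-theoretic version for infinite spaces. For countable domains, the sufficiency of path independence is essentially the predictable sampling theorem of Kallenberg (1988).

Two quantitative facts were already available. English (2004) observed that, in finite spaces, search preserves the distance from a distribution to its permutation-invariant counterpart. The bound $2\varepsilon$ rests on this idea, and the new point is its optimality. Summing over the branches of a decision tree gives the folklore bound $\delta_n\le q^{n-1}\varepsilon_n$. Theorem 4.8 improves that bound by a factor of order $n$ and identifies the leading constant. Similar adaptive and non-adaptive distances appear in cryptography (Vaudenay, 1999).

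In the continuum, Auger and Teytaud (2010) and Alabert et al. (2015) ruled out nontrivial NFL for jointly measurable random functions, under mild side conditions. Lockett and Miikkulainen (2017) work with product measures instead, but they treat the evaluation map as measurable for the product $\sigma$-algebra. Proposition 4.9 shows that this can fail, and Theorem 4.12 closes the gap. Enlarging a $\sigma$-algebra to allow evaluation at an *independent* random index is a known device (Sun, 2006). Here the index depends on the function itself.

### 2.3 Origin of the Constant

An optimizer with $q$ fitness values is a tree with $N$ nodes, almost all of them near the bottom. To examine a group of bottom nodes, a fixed path seems to need about $n$ steps just to verify the branch above them. Expanding the indicator of that branch into parities cuts this cost to about $n/2$. The same concentration of subset sizes underlies van Dam's (1998) oracle interrogation. Each path then has $m-n/2$ steps left for bottom nodes. A further factor of two, which would arise from comparing both optimizers with a common baseline, is avoided by Lemma 4.3.

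## 3 Formal Grounding: Paths and Optimizers

This section defines the two quantities to be compared.

### 3.1 Optimization Problems

The search domain $X$ is any set. The fitness space $Y$ is a measurable space with measurable singletons and at least two points, two of which are called 0 and 1. A *fitness measure* $\mathbb F$ is a probability measure on the product $\sigma$-algebra of $Y^X$. Each of its events depends on countably many coordinates.

A *budget* is a positive integer or $\infty$, the latter meaning one step for each positive integer. Budgets never exceed $|X|$.

Write $\|\nu\|$ for the total variation norm, and set $d(P,Q)=\frac12\|P-Q\|$. The distance $d$ is convex and does not increase under measurable maps. On $Y^\infty$ it is the supremum of the distances between finite marginals.

**Definition 1** (Path Dependence). *A path of length $m$ is a sequence $z$ of $m$ distinct points of $X$. Let $\mathbb W^z$ be the law of $u\circ z=(u(z_i))_i$ under $\mathbb F$. The path dependence of $\mathbb F$ is $\varepsilon_m=\sup_{z,z'}d(\mathbb W^z,\mathbb W^{z'})$, taken over paths of length $m$.*

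Since paths can be extended, $\varepsilon_m$ is nondecreasing in $m$, and $\varepsilon_\infty=\sup_{m<\infty}\varepsilon_m$.

### 3.2 Optimization Methods

**Definition 2** (Optimizer). *An optimizer $A$ with budget $n$ is a sequence of $n$ maps $a_i:Y^{i-1}\to X$ such that $a_1,a_2(y_1),a_3(y_1,y_2),\dots$ are distinct for every $y\in Y^n$. Its run on $u\in Y^X$ is the sequence $\Phi_A(u)=y$ given by $y_i=u(a_i(y_{<i}))$. The optimizer is discrete if each $a_i$ has countable range and measurable fibres.*

If $A$ is discrete, then $\Phi_A$ is measurable, and its law is denoted by $\mathbb Y^A$. All optimizers are discrete when $Y$ is countable. So are all optimizers that use real fitness values only through comparisons.

**Definition 3** (Advantage). *The advantage of $\mathbb F$ is $\delta_n=\sup_{A,B}d(\mathbb Y^A,\mathbb Y^B)$, taken over discrete optimizers with budget $n$.*

A randomized optimizer selects a deterministic one using an independent seed, and its law is the average over seeds. By convexity, every upper bound on $\delta_n$ covers randomized optimizers too.

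Suppose that $|Y|=q$ and $n$ are finite. Let $T$ be the tree of words over $Y$ of length less than $n$. It has
$$N=(q^n-1)/(q-1)$$
nodes. A labelling $\xi:T\to Y$ determines a *descent* $y(\xi)\in Y^n$ by $y_i=\xi(y_{<i})$. An optimizer is then a map $a:T\to X$ that is injective on each branch, and $\Phi_A(u)=y(u\circ a)$.

### 3.3 Tools from Probability

Besides the Kolmogorov Extension Theorem, two standard results are used.

*De Finetti's theorem* (Hewitt and Savage, 1955). If $Y$ is standard Borel, then every law on $Y^\infty$ that is exchangeable, meaning invariant under finite permutations, is a mixture of product laws $\mu^\infty$.

*The bounded differences inequality* (McDiarmid, 1989). Let $Z$ be a function of finitely many independent variables, and suppose that changing the $i$th variable changes $Z$ by at most $c_i$. Then for $x>0$, each of the events $Z\ge EZ+x$ and $Z\le EZ-x$ has probability at most $\exp(-2x^2/\sum c_i^2)$.

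## 4 Quantitative No Free Lunch Theorems

Upper bounds are proven first and examples are constructed next. They are combined in Section 4.4 and carried over to Borel optimizers in Section 4.5.

### 4.1 Basic Bounds

The first lemma collects known facts in the present notation.

**Lemma 4.1.** *For every budget, $\varepsilon_n\le\delta_n$. If all paths of length $n$ have the same law, then every discrete optimizer with budget $n$ has that law. If $|Y|=q$ and $n$ are finite, then $\delta_n\le q^{n-1}\varepsilon_n$.*

*Proof.* The first claim holds because paths are optimizers. For the second, it suffices to consider finite $n$. Let $C_z$ be the set of $y\in Y^n$ for which $(a_i(y_{<i}))_i=z$. The nonempty sets $C_z$ form a countable measurable partition of $Y^n$. For $E\subseteq C_z$, one has $\Phi_A(u)\in E$ if and only if $u\circ z\in E$. Hence
$$\mathbb Y^A(E)=\sum_z\mathbb W^z(E\cap C_z)$$
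for every event $E$, which gives the second claim.

For the third, split $E$ into $q^{n-1}$ parts according to the first $n-1$ values. On each part both optimizers follow fixed paths, so the two probabilities differ by at most $\varepsilon_n$. ∎

Optimizers will be compared through a baseline. For finite $D\subseteq X$, let $\mathbb F_D$ be the marginal of $\mathbb F$ on $Y^D$, and let $\mathbb G$ be its average over all permutations of $D$. Under $\mathbb G$, all paths of length $m$ in $D$ have the same law $\mathbb G_m$, namely the average of their laws under $\mathbb F$. For each such path,
$$\|\mathbb W^z-\mathbb G_m\|\le2\varepsilon_m. \tag{1}$$
By Lemma 4.1, every discrete optimizer with budget $n$ that stays in $D$ has law $\mathbb G_n$ under $\mathbb G$.

**Lemma 4.2.** *If $m=\infty$ or $m=|X|<\infty$, then $\delta_n\le2\varepsilon_m$ for every budget $n$.*

*Proof.* It suffices to consider finite $n$. Given discrete $A,B$ and $\eta>0$, choose a finite $D$ with $|D|\ge n$ that contains all their queries with probability at least $1-\eta$. From the first time either optimizer would leave $D$, let it take unused points of $D$ in a fixed order instead. This changes each law by at most $\eta$.

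Applying Equation 1 to a path that lists $D$ gives $d(\mathbb F_D,\mathbb G)\le\varepsilon_m$. Both modified laws are therefore within $\varepsilon_m$ of $\mathbb G_n$. Now let $\eta\to0$. ∎

### 4.2 Finite Fitness Spaces

Let $|Y|=q$ and $m\le|D|$ be finite. For a path $z$ of length $m$ in $D$, put $\nu_z=\mathbb W^z-\mathbb G_m$. For a word $w\in Y^r$ with $r\le m$, let $\|\nu_z\|_w$ be the sum of $|\nu_z(y)|$ over all $y$ beginning with $w$. Let $\rho(w)$ be the number of distinct rearrangements of $w$.

Equation 1 bounds $\|\nu_z\|_w+\|\nu_{z'}\|_w$ by $4\varepsilon_m$. The next lemma nearly halves this bound.

**Lemma 4.3.** *For all paths $z,z'$ of length $m$ in $D$,*
$$\|\nu_z\|_w+\|\nu_{z'}\|_w\le2\varepsilon_m\,(1+1/\rho(w)).$$

*Proof.* For $v\in Y^r$, write $\alpha(v)=\|\nu_z\|_v$ and $\beta(v)=\|\nu_{z'}\|_v$. Let $\pi$ be a permutation of the first $r$ positions. Since $\mathbb G_m$ is permutation invariant, some reordering $z''$ of $z'$ has $\|\nu_{z''}\|_v=\beta(\pi v)$ for all $v$. Thus
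$$\sum_v|\alpha(v)-\beta(\pi v)|\le\|\mathbb W^z-\mathbb W^{z''}\|\le2\varepsilon_m .$$
If $\pi w\ne w$, the two terms $v=w$ and $v=\pi^{-1}w$ give
$$\alpha(w)+\beta(w)-\beta(\pi w)-\alpha(\pi^{-1}w)\le2\varepsilon_m .$$
If $\pi w=w$, the left side is zero.

Now average over $\pi$. Both $\pi w$ and $\pi^{-1}w$ are uniform over the rearrangements of $w$, and $\sum_v(\alpha(v)+\beta(v))\le4\varepsilon_m$ by Equation 1. Therefore
$$\alpha(w)+\beta(w)-4\varepsilon_m/\rho(w)\le2\varepsilon_m(1-1/\rho(w)),$$
which is the claim. ∎

The tree is now divided into three layers. The first $t$ levels are expanded into parities, the next $r$ supply the word for Lemma 4.3, and the remaining levels are packed into paths.

**Lemma 4.4.** *Let $|Y|=q$ and $n\le m$ be finite. Suppose that integers $t,r,h\ge0$ and $k\ge1$ and a real number $s\ge0$ satisfy*
$$t+r+h=n-1,\qquad s+r+2h+\frac{kq}{q-1}\le m. \tag{2}$$
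*Let $p$ be the probability that a uniformly random subset of $\{1,\dots,t\}$ has more than $s$ elements. Then*
$$\delta_n\le\Big(1+\frac{r+1}{2^r}\Big)\,q^{n-1}\Big(\frac1k+q^{-h}+p\Big)\,\varepsilon_m .$$

*Proof.* Fix optimizers $a,b:T\to X$ and a function $f:Y^n\to[-1,1]$. Choose a finite $D$ that contains both ranges and has $|D|\ge m$. For a function $\varphi$ of labellings, put
$$\Lambda(\varphi)=\int\big(\varphi(u\circ a)-\varphi(u\circ b)\big)\,d(\mathbb F_D-\mathbb G)(u).$$
The two optimizers have the same law under $\mathbb G$, so $\int f\,d\mathbb Y^A-\int f\,d\mathbb Y^B=\Lambda(f\circ y)$.

**Decomposition.** For a word $w$ of length at least $i$, let $I_i^w(\xi)$ be the indicator that $\xi(w_{<i})=w_i$. Then
$$f(y(\xi))=\sum_{w\in Y^{n-1}}f(w,\xi(w))\prod_{i<n}I_i^w,\qquad \prod_{i\le t}I_i^w=2^{-t}\sum_{R\subseteq\{1,\dots,t\}}\ \prod_{i\in R}(2I_i^w-1).$$
For each $R$ and each $v\in Y^{t+r}$, partition the $q^h$ words $w\in Y^{n-1}$ extending $v$ into groups. If $|R|\le s$, use $\lceil q^h/k\rceil$ groups of at most $k$ lexicographically consecutive words. Otherwise use singletons. For a group $J$, define
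$$\varphi_{R,J}(\xi)=\prod_{i\in R}(2I_i^v-1)\prod_{t<i\le t+r}I_i^v\ \sum_{w\in J}f(w,\xi(w))\prod_{t+r<i<n}I_i^w .$$
Then $f\circ y=2^{-t}\sum_R\sum_v\sum_J\varphi_{R,J}$.

**One term.** The descent from $v$ reaches only one word $w$, so at most one summand of $\varphi_{R,J}$ is nonzero. Hence $|\varphi_{R,J}|\le1$.

Moreover, $\varphi_{R,J}$ depends on at most $m$ nodes. For a singleton, all its nodes lie on one branch. Otherwise $|R|\le s$, and for $1\le j\le h$ the words of $J$ have at most $kq^{-j}+2$ distinct prefixes of length $n-1-j$. The number of nodes is then at most $s+r+2h+kq/(q-1)\le m$.

Let $\bar v$ consist of the last $r$ letters of $v$. The function $\varphi_{R,J}$ vanishes unless the nodes $v_{<i}$, $t<i\le t+r$, carry the labels $\bar v$. These nodes lie on one branch, so $a$ maps them to distinct points. It follows that $\varphi_{R,J}(u\circ a)=\psi(u\circ z)$ for some path $z$ of length $m$ in $D$ that begins with these points, where $|\psi|\le1$ and $\psi$ vanishes on sequences not beginning with $\bar v$. The same holds for $b$, with a possibly different path and function. Lemma 4.3 gives
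$$|\Lambda(\varphi_{R,J})|\le2\varepsilon_m(1+1/\rho(\bar v)).$$

**Summation.** For each $v$, the number of groups, averaged over $R$, is at most $q^h(1/k+q^{-h}+p)$. The average of $1/\rho$ over $Y^r$ is $q^{-r}$ times the number of multisets of size $r$, which is
$$q^{-r}\binom{q+r-1}{r}=\prod_{i=1}^r\frac{1+(i-1)/q}{i}\le\prod_{i=1}^r\frac{i+1}{2i}=\frac{r+1}{2^r}.$$
Sum over the $q^{t+r}$ words $v$. The supremum of $\Lambda(f\circ y)$ over $f$ is $2d(\mathbb Y^A,\mathbb Y^B)$, so the claim follows. ∎

### 4.3 Construction of Extremal Fitness Measures

Throughout this subsection $X$ is infinite. The first construction places a small bias at every node near the bottom of the tree. Each bias is partly cancelled when ancestors of its node go unobserved.

**Lemma 4.5.** *Let $|Y|=q$ and $n\le m$ be finite, and let $0\le t<n$ be an integer. Some fitness measure has $\delta_n>0$ and*
$$\delta_n\ge\frac{q^n-q^t}{(q-1)(m-t/2)}\,\varepsilon_m .$$

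*Proof.* Call a node *deep* if its length is at least $t$. There are $N_t=(q^n-q^t)/(q-1)$ deep nodes. Let $f(y)=1$ if $y_n=0$, and $f(y)=-1$ otherwise. For a node $v$ and a labelling $\xi$, let $\Delta_v(\xi)$ be the signed measure on $Y^T$ with mass $1/2$ at $\xi$ relabelled by 0 at $v$, and mass $-1/2$ at $\xi$ relabelled by 1 at $v$.

For each deep $v$, choose a labelling $\xi_v$ whose descent passes through $v$, with label 0 on all nodes beginning with $v0$ and label 1 on all nodes beginning with $v1$. For $1\le j\le t$, obtain $\xi_{v,j}$ from $\xi_v$ by changing the label of the ancestor $v_{<j}$. Define
$$\nu_v=\Delta_v(\xi_v)-\frac1{2m-t}\sum_{j=1}^t\Delta_v(\xi_{v,j}),\qquad \nu=\sum_{v\text{ deep}}\nu_v .$$
The integral of $f\circ y$ against $\Delta_v(\xi_v)$ is 1. Against $\Delta_v(\xi_{v,j})$ it is 0, because that descent misses $v$. Thus $\int f\circ y\,d\nu=N_t$, while $\nu$ has total mass zero.

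Consider the marginal of $\nu_v$ on a set $S$ of nodes. It vanishes if $v\notin S$. Suppose that $v\in S$ and that $K$ of its first $t$ ancestors lie in $S$. Then $t-K$ of the measures $\Delta_v(\xi_{v,j})$ have the same marginal as $\Delta_v(\xi_v)$. The marginal of $\nu_v$ therefore has norm at most
$$1-\frac{t-K}{2m-t}+\frac K{2m-t}=\frac{m-t+K}{m-t/2}. \tag{3}$$

Place two disjoint copies $T^+,T^-$ of $T$ in $X$, and let $U$ be uniform on $Y^T$. Give the values on $T^+\cup T^-$ the law
$$U\otimes U+\theta\,(\nu\otimes U-U\otimes\nu),$$
which is a probability measure for small $\theta>0$. All other values are independent and uniform. The optimizers that descend $T^+$ and $T^-$ have expectations of $f$ that differ by $2\theta N_t$. Hence $\delta_n\ge\theta N_t$.

Now take a path of length $m$. If it contains no deep node, its law is uniform. Otherwise, let $K$ be the largest value occurring in Equation 3 for a deep node of the path, in either copy. The path has at most $m-K$ deep nodes, so its law differs from the uniform law in norm by at most
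$$\theta\,\frac{(m-K)(m-t+K)}{m-t/2}\le\theta\,(m-t/2),$$
by the inequality of arithmetic and geometric means. Thus $\varepsilon_m\le\theta(m-t/2)$. ∎

The second construction has a bias that an adaptive reordering reverses, although no fixed reordering comes close to reversing it.

**Lemma 4.6.** *There are arbitrarily small $\kappa>0$ such that, for every $\theta\in[0,1]$, some fitness measure has $\varepsilon_\infty\le\theta(1+2\kappa)/2$ and $\delta_\infty\ge\theta(1-\kappa)$.*

*Proof.* Only the values 0 and 1 are used. Let $V=(\mathbb Z/2)^\ell$, $M=\ell+2^\ell$, and $\kappa=2^{-\ell}+2^{-2^\ell/6}$, where $\ell$ is large. Write $b\in\{0,1\}^M$ as $b=(c,s)$ with $c\in V$ and $s:V\to\{0,1\}$. Define the involution $\tau(c,s)=(c,s(\cdot+c))$.

An *overlap* is a random pair $(b,b')$ in which each string lists $M$ distinct variables from a common supply of independent fair bits. Its law depends only on which positions share a variable, so there are at most $(M+1)^M$ such laws. Every overlap satisfies
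$$P(b'=\tau b)\le\kappa. \tag{4}$$

To see this, write $b'=(c',s')$ and condition on $c$. The event requires $s'(x)=s(x+c)$ for all $x\in V$. For each $x$, the two sides are the same variable for at most one value of $c$. Therefore, for all but at most one $c$, at least $2^{\ell-1}$ of the equations involve two distinct variables. Each equation shares a variable with at most two others, so at least a third of these can be chosen with pairwise disjoint variables. The bits $s(x+c)$ are not among the conditioned bits. The chosen equations thus hold independently with probability $1/2$ each, which proves Equation 4. Taking $b'=b$ shows that $\tau$ fixes at most a fraction $\kappa$ of all strings.

Choose a function $\chi$ on $\{0,1\}^M$ at random. It is zero at the fixed points of $\tau$. On each remaining orbit it takes the values $(1,-1)$ or $(-1,1)$, independently and with equal probability. For a given overlap, let $Z=E[\chi(b)\chi(b')]$, regarded as a function of $\chi$. Its mean is at least $-\kappa$ by Equation 4, and changing one orbit changes it by at most $8\cdot2^{-M}$. The bounded differences inequality gives
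$$P(Z<-2\kappa)\le\exp(-\kappa^22^M/16).$$
Since $\kappa\ge1/M$, a union bound shows that for large $\ell$ some $\chi$ has $Z\ge-2\kappa$ for every overlap. Fix this $\chi$.

Choose $M$ points of $X$ and let $b$ be their values. Let $\mathbb F$ have density $1+\theta\chi(b)$ with respect to independent fair bits on $X$. One optimizer reads $b$ in order. Another reads $c$ and then the bits $s(x+c)$ in order of $x$, so that it observes $\tau b$. Their first $M$ values have densities $1+\theta\chi$ and $1-\theta\chi$. Thus $\delta_\infty\ge\theta E|\chi|\ge\theta(1-\kappa)$.

Any two finite paths can be extended to paths of equal length that contain all $M$ points. The laws of the extended paths have densities $1+\theta\chi(b)$ and $1+\theta\chi(b')$ for some overlap. Since $|x-x'|\le1-xx'$ on $[-1,1]^2$, their distance is at most $\theta(1-Z)/2\le\theta(1+2\kappa)/2$. ∎

The last example is a standard pointer construction.

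**Lemma 4.7.** *Let $n\le m$ be finite, and suppose that $Y$ has at least $q\ge2$ elements. Some fitness measure has $\delta_n=1$ and $\varepsilon_m\le2m/q^{n-1}$.*

*Proof.* Draw all values independently and uniformly from $q$ elements of $Y$ that include 0 and 1. Take $T^+$ and $T^-$ as above. Overwrite the last node of the descent in $T^+$ by 0, and the last node of the descent in $T^-$ by 1. The two descending optimizers show that $\delta_n=1$. Any fixed point is overwritten with probability at most $q^{1-n}$, so the law of each path is within $mq^{1-n}$ of the uniform law. ∎

### 4.4 The Identification Theorem

The bounds and examples can now be combined.

**Theorem 4.8** (Quantitative NFL Identification Theorem). *Let $n\le m$ be budgets.*

1. *Every fitness measure has $\varepsilon_n\le\delta_n$, and $\delta_n=0$ if and only if $\varepsilon_n=0$.*

2. *If $m=\infty$ or $m=|X|<\infty$, then $\delta_n\le2\varepsilon_m$. If $X$ is infinite, then for every $e\ge0$,*
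$$\sup\{\delta_\infty(\mathbb F):\varepsilon_\infty(\mathbb F)\le e\}=\min\{1,2e\}.$$

3. *Let $X$ be infinite, and let $|Y|=q$ and $m$ be finite. Let $L$ be the least constant such that $\delta_n\le L\varepsilon_m$ for every fitness measure, and put $N=(q^n-1)/(q-1)$. For an absolute constant $C$,*
$$\tfrac12(1+N/m)\le L\le C(1+N/m).$$
*Moreover, uniformly in all parameters as $n-\log_q m\to\infty$,*
$$L=(1+o(1))\frac N{m-n/2}. \tag{5}$$
*The upper bounds also hold for finite $X$.*

4. *If $X$ and $Y$ are infinite and $2\le n\le m<\infty$, then there are fitness measures with $\delta_n=1$ and $\varepsilon_m$ arbitrarily small.*

*Proof.* Part 1 is Lemma 4.1. Part 2 follows from Lemmas 4.2 and 4.6, with $\theta=\min\{1,2e/(1+2\kappa)\}$. Part 4 is Lemma 4.7 with $q\to\infty$.

For Equation 5, put $g=n-\log_qm$, so that $m\ge n\ge g\to\infty$. In Lemma 4.4 take
$$r=\lfloor\min\{g/3,\log_2m\}\rfloor,\qquad h=\lceil\log_qm\rceil+r,\qquad t=n-1-r-h,$$
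$$s=n/2+\sqrt{n\ln m},\qquad k=\lfloor(1-1/q)(m-s-r-2h)\rfloor .$$
Then $r\to\infty$, $t\ge g/3-2$, and $r+h=O(\log m)$. Since $m-n/2\ge m/2$,
$$k=(1-o(1))(1-1/q)(m-n/2).$$
The hypotheses of the lemma thus hold for large $g$. Also $q^{-h}\le2^{-r}/m$, and the bounded differences inequality gives $p\le m^{-2}$. Both quantities are $o(1/k)$, so $L\le(1+o(1))q^{n-1}/k$. This is the upper bound in Equation 5. Lemma 4.5 with the same $t$ gives the lower bound, because $n-t\to\infty$ and $n-t=o(m)$.

It remains to prove the bounds for arbitrary parameters. Lemma 4.5 with $t=0$ gives $L\ge N/m$. The point mass at the indicator function of one search point has $\delta_n=\varepsilon_m=1$, so $L\ge1$.

If $m\ge6n$, Lemma 4.4 with $t=r=s=0$, $h=n-1$, and $k=\lfloor m/3\rfloor\ge m/4$ gives $L\le2+8N/m$. If $m<6n$, then $g\ge n-\log_2(6n)$, so the upper bound in Equation 5 gives $L\le3N/m$ once $n$ exceeds an absolute constant $n_0$. If $m<6n$ and $n\le n_0$, Lemma 4.1 gives $L\le N\le6n_0N/m$. ∎

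### 4.5 Borel Optimizers in Continuous Domains

In this subsection, $X$ is an infinite separable metric space and $Y$ is standard Borel. An optimizer is *Borel* if all its maps $a_i$ are Borel. A fitness measure need not assign a law to the run of such an optimizer.

**Proposition 4.9.** *Let $X=Y=[0,1]$, and let $\mathbb F$ have independent uniform coordinates. For the optimizer with $a_1=0$ and $a_2(y_1)=(1+y_1)/2$, the set on which $y_2\le1/2$ has inner measure zero and outer measure one.*

*Proof.* An event of positive probability depends only on some countable set $D$ containing 0. It contains a function $u$ with $(1+u(0))/2\notin D$. The value of $u$ at that point can be changed freely without leaving the event. The event therefore meets both the given set and its complement. ∎

The measure must thus be extended. The extension below supplies a fresh value whenever the optimizer queries a point that it had probability zero of querying. This is the familiar idea of lazy sampling. The work lies in showing that the laws obtained for different optimizers come from one measure on $Y^X$.

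Every Borel optimizer can be continued forever by taking unused points from a fixed sequence, so budgets are now taken to be infinite. Each $\Phi_A$ maps onto $Y^\infty$, since the queries are distinct.

**Definition 4** (Cover). *A Borel optimizer $A'$ covers a Borel optimizer $A$ if, on every $u$, it queries all the points that $A$ queries.*

In that case $\Phi_A=\Psi\circ\Phi_{A'}$ for a Borel *lookup map* $\Psi$. Explicitly, $\Psi(y)_k=y_{j_k}$, where $j_k$ is the unique index with $a'_{j_k}(y_{<j_k})=a_k(y_{j_1},\dots,y_{j_{k-1}})$.

Countably many Borel optimizers always have a common cover. Interleave them with a fixed infinite path, and answer repeated queries from memory. The result is Borel because the diagonal of $X\times X$ is measurable. Consequently,
$$\Sigma=\{\Phi_A^{-1}(E): A\text{ a Borel optimizer},\ E\subseteq Y^\infty\text{ Borel}\}$$
is a $\sigma$-algebra. It contains the product $\sigma$-algebra.

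**Lemma 4.10.** *Every lookup map preserves every exchangeable law on $Y^\infty$.*

*Proof.* By de Finetti's theorem, it suffices to consider $\mu^\infty$. Fix $i$. For $e\in Y^i$, put $x_k=a_k(e_{<k})$ for $k\le i$. For a tuple $j=(j_1,\dots,j_i)$ of distinct indices, let $C_j(e)$ be the set of $y\in Y^\infty$ with the following property: when the entries $y_{j_k}$ are overwritten by $e_k$ and the result is used as the sequence of answers, $A'$ queries $x_k$ at step $j_k$ for every $k$. This set does not depend on the coordinates in $j$.

For fixed $e$, the sets $C_j(e)$ partition $Y^\infty$. Indeed, run $A'$, answering a query to $x_k$ by $e_k$ and any other query at step $l$ by $y_l$. These answers come from a function $u$ with $u(x_k)=e_k$ for all $k\le i$. On that function $A$ queries $x_1,\dots,x_i$, so $A'$ does too. The steps at which it does so form the unique $j$ with $y\in C_j(e)$.

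Write $y_j=(y_{j_1},\dots,y_{j_i})$. The first $i$ lookup indices of $y$ equal $j$ exactly when $y\in C_j(y_j)$. By Fubini's theorem, for Borel $E\subseteq Y^i$,
$$\mu^\infty\{y:\Psi(y)_{\le i}\in E\}=\sum_j\int_E\mu^\infty(C_j(e))\,d\mu^i(e)=\mu^i(E).\qquad∎$$

The fresh values come from a reservoir of extra search points. It resembles the limiting exchangeable sequences of Aldous (1977).

**Lemma 4.11.** *Every fitness measure $\mathbb F$ is the marginal of a fitness measure $\mathbb F^*$ on the domain $X\sqcup\mathbb N$ that is invariant under finite permutations of $\mathbb N$ and satisfies $\varepsilon_m(\mathbb F^*)=\varepsilon_m(\mathbb F)$ for all $m$.*

*Proof.* Up to Borel isomorphism, $Y$ is a compact metric space. Fix distinct points $x_1,x_2,\dots$ of $X$. For each $M$, draw $u$ from $\mathbb F$ and extend it by $u(i)=u(x_{J_i})$ for $i\in\mathbb N$, where the $J_i$ are uniform on $\{1,\dots,M\}$ and independent of each other and of $u$.

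Take weak limits of all finite-dimensional laws along one free ultrafilter in $M$. The limits are consistent, so the Kolmogorov Extension Theorem yields a measure $\mathbb F^*$. It has the required marginal and invariance.

For a path of finite length $m$ in $X\sqcup\mathbb N$, the substituted points form a path in $X$ with probability tending to one. Its law under $\mathbb F^*$ is therefore a weak limit of mixtures of laws $\mathbb W^z$. Since $d$ is convex and weakly lower semicontinuous, $\varepsilon_m(\mathbb F^*)\le\varepsilon_m(\mathbb F)$. The reverse inequality is immediate, and the case $m=\infty$ follows by taking suprema. ∎

**Theorem 4.12** (Identification for Borel Optimizers). *Every fitness measure $\mathbb F$ extends to a probability measure $\hat{\mathbb F}$ on $\Sigma$ whose advantage $\hat\delta_n$, taken over all Borel optimizers, satisfies*
$$\varepsilon_n\le\hat\delta_n\le2\varepsilon_\infty,\qquad \hat\delta_n=0\iff\varepsilon_n=0$$
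*for every budget $n$. If $\varepsilon_\infty=0$, it is the only extension to $\Sigma$ under which all Borel optimizers have the same law.*

*Proof.* For countable $D\subseteq X$, define a discrete optimizer $A^D$ on $X\sqcup\mathbb N$ as follows. At step $i$ it computes $x=a_i(y_{<i})$. It queries $x$ if $x\in D$, and otherwise it queries the reservoir point $i$. Let $P_{A,D}$ be the law of its run under $\mathbb F^*$.

**Stabilization.** Put $D_0=\emptyset$. Obtain $D_i$ from $D_{i-1}$ by adding the countably many points that $a_i(y_{<i})$ takes with positive probability under $P_{A,D_{i-1}}$.

For every countable $D\supseteq D_i$, the runs of $A^D$ and $A^{D_i}$ agree almost surely through step $i$. Indeed, by induction both agree with that of $A^{D_{i-1}}$ through step $i-1$, and the next computed point lies in $D\setminus D_i$ with probability zero. Hence $P_{A,D}$ is one and the same law $P_A$ for all countable $D\supseteq\bigcup_iD_i$.

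**Consistency.** Suppose that $A'$ covers $A$ with lookup map $\Psi$. Fix a countable $D$ and values $v\in Y^D$. For $u\in Y^X$, let $u^v$ equal $v$ on $D$ and $u$ elsewhere. Let $\tilde A$ imitate $A$, except that it replaces the answer at each $x\in D$ by $v(x)$ before using it. Let $\Gamma_A:Y^\infty\to Y^\infty$ perform these replacements, so that
$$\Gamma_A(\Phi_{\tilde A}(u))=\Phi_A(u^v).$$
Define $\tilde A'$ and $\Gamma_{A'}$ likewise. Then $\tilde A'$ covers $\tilde A$, with a lookup map $\tilde\Psi$. Since $\Phi_{\tilde A'}$ is onto,
$$\Psi\circ\Gamma_{A'}=\Gamma_A\circ\tilde\Psi .$$

Under $\mathbb F^*$, condition on the values $v$ on $D$. The runs of $A^D$ and $(A')^D$ are then the images of the reservoir sequence under $\Gamma_A$ and $\Gamma_{A'}$. For almost every $v$, the conditional law of that sequence is exchangeable, so $\tilde\Psi$ preserves it by Lemma 4.10. Integrating over $v$ shows that $\Psi$ maps $P_{A',D}$ to $P_{A,D}$. Taking $D$ large enough shows that $\Psi$ maps $P_{A'}$ to $P_A$.

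**The extension.** Set $\hat{\mathbb F}(\Phi_A^{-1}(E))=P_A(E)$. Countably many sets of this form can be expressed through a common cover $A'$, and consistency shows that their assigned values are unchanged. Since $\Phi_{A'}$ is onto, equality and disjointness of these sets pass to their representatives in $Y^\infty$. Thus $\hat{\mathbb F}$ is well defined and countably additive. For a fixed path $z$ one has $P_z=\mathbb W^z$, so $\hat{\mathbb F}$ extends $\mathbb F$.

Each $P_A$ is the law of a discrete optimizer under $\mathbb F^*$. Therefore $\varepsilon_n\le\hat\delta_n\le\delta_n(\mathbb F^*)$, and the displayed claims follow from Theorem 4.8 and Lemma 4.11. Finally, if all Borel optimizers have the same law under some extension, that law is $\mathbb W^z$ for any infinite path $z$. This determines the extension on $\Sigma$. ∎

Lockett and Miikkulainen (2017) asked whether path independent measures are generated by measures with independent, identically distributed coordinates. For infinite budgets and standard Borel $Y$, de Finetti's theorem says that they are. The reservoir gives a stable form of this answer.

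**Corollary 4.13.** *Every fitness measure is within distance $\varepsilon_\infty$ of a mixture of product measures $\mu^X$.*

*Proof.* By de Finetti's theorem, the reservoir has a law of the form $\int\mu^\infty\,d\lambda(\mu)$. By Lemma 4.11, the law of every infinite path in $X$ is within $\varepsilon_\infty$ of it. Each event of $Y^X$ is determined by the values on some infinite path, so $d(\mathbb F,\int\mu^X\,d\lambda(\mu))\le\varepsilon_\infty$. ∎

## 5 Discussion

The exact identification theorem treats all budgets alike, but its stability depends strongly on the length of the paths tested. If paths are only as long as the optimizer's run, adaptivity can magnify a bias by about $2N/n$. The magnification becomes bounded only when the path length is comparable to the size of the whole decision tree. Even with unlimited paths, a factor of two remains. Lemma 4.7 shows that magnification of order $N/m$ is not confined to tiny biases: it occurs when one optimizer always ends on the value 0 and another always ends on 1.

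The results have three limitations. When $n-\log_qm$ stays bounded, the constant $L$ is determined only up to an absolute factor. The more general index sets allowed by Lockett and Miikkulainen (2017) are not treated. Lastly, Theorem 4.12 concerns a particular extension, and it cannot hold for all extensions. In Proposition 4.9, overwriting the value at $(1+u(0))/2$ by zero leaves every finite-dimensional law unchanged, yet the optimizer then always finds a global minimum at its second step.

## 6 Conclusion

Path dependence controls the advantage of adaptive search with the optimal constant 2 for unlimited paths, and with the asymptotically optimal constant $N/(m-n/2)$ for finite fitness spaces. For finite paths and infinite fitness spaces, only exact path independence gives any control. In continuous domains, a suitable extension of the fitness measure makes both the exact and the quantitative theorem valid for all Borel optimizers.
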